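# Spectral Clustering: The Size of a Spurious Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the eigengap heuristic, which reads the number of clusters from a jump in the spectrum of the graph Laplacian. We ask how large a jump can occur at an index beyond the true number of clusters, where a cluster is a log-concave distribution. For one cluster we prove that, in the small-bandwidth limit, the ratio of consecutive positive eigenvalues is at most $4$, at every index and in every dimension. The constant is attained, and we find all cases of equality. For a bounded cluster and a Gaussian kernel of any bandwidth we prove that $\lambda_{k+1}/\lambda_k\le 4+50\lambda_{k+1}$. For a mixture of $K$ clusters, with arbitrary weights and overlap, we bound every ratio beyond index $K$ by a function of $K$ alone. Finally, we derive finite-sample guarantees for choosing the number of clusters.

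## 1. Introduction

Spectral clustering embeds a data set using the lowest eigenvectors of a graph Laplacian and then groups the embedded points (Ng et al., 2001). The user must supply the number of groups. A standard choice is given by the eigengap heuristic: take an index $k$ at which $\lambda_k$ is small and $\lambda_{k+1}$ is comparatively large (von Luxburg, 2007, Section 8.3).

The usual justification runs in one direction. If the data consist of $k$ weakly coupled clusters, then there is a gap at index $k$. The user argues in the other direction, from an observed gap to the presence of clusters. This leads to the question that we study: how large can $\lambda_{k+1}/\lambda_k$ be when there are fewer than $k$ clusters? We take a cluster to be a log-concave distribution, a common nonparametric model for a homogeneous population (Walther, 2002). The class contains all Gaussians and all uniform distributions on convex bodies.

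Earlier analyses of spectral clustering do not answer this question. Higher-order Cheeger inequalities turn $k$ small eigenvalues into $k$ sets of low conductance (Lee et al., 2014; Kwok et al., 2013), and the optimal general form is due to Li (2026). However, one elongated cluster also contains many such sets. Macgregor and Sun (2022) bound the clustering error in terms of the ratio of $\lambda_{k+1}$ to the $k$-way conductance. Schiebinger et al. (2015) and García Trillos et al. (2021) describe the embedding of a mixture whose components are assumed to be well separated.

The closest results concern the Neumann eigenvalues $0=\mu_1<\mu_2\le\cdots$ of convex domains and of spaces with nonnegative curvature. Funano and Shioya (2013) bounded $\mu_k/\mu_2$ independently of the dimension, and Liu (2014) obtained the bound $Ck^2$. This line of work raised the question of a universal bound on $\mu_{k+1}/\mu_k$. Funano (2024) gave a bound for convex domains that depends on the dimension. For the first ratio of a planar convex domain, the value $4$ was conjectured by Ashbaugh and Benguria (1993); see also Antunes and Henrot (2011). We recall a 2026 preprint of Tang and Zhang on the lowest ratios of unweighted convex domains, which includes this bound. We have not been able to consult it, and we claim no priority for that case. We know of no published bound that is free of both the index and the dimension, or that covers a fixed bandwidth or arbitrary mixtures.

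Section 2 describes the operators, and Section 3 defines spurious gaps. Section 4 treats the small-bandwidth limit, where the argument is short and the answer is exact. Section 5 treats arbitrary bandwidths and mixtures, and Section 6 treats finite samples. The longer proofs are collected in the Appendix.

We obtain two main conclusions. First, the critical ratio for one cluster is $4$. This is exact in the limit, and it holds at every bandwidth up to an additive term $50\lambda_{k+1}$. Second, a sufficiently large ratio at index $k$ proves that the distribution has at least $k$ log-concave components. The required size depends only on $k$, and no separation is assumed.

## 2. Description of the Operators

Let $x_1,\dots,x_n$ be an i.i.d. sample from a distribution $p$ on $\mathbb R^D$. Fix a bandwidth $\sigma>0$ and put
$$w(x,y)=\exp\left(-|x-y|^2/2\sigma^2\right),\qquad W=\big(w(x_i,x_l)\big)_{i,l\le n}.$$
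The eigenvalues of the normalized Laplacian $I-\operatorname{diag}(W\mathbf 1)^{-1}W$ are denoted by $0=\hat\lambda_1\le\dots\le\hat\lambda_n$.

The population counterpart is defined by
$$d(x)=\int w(x,y)\,p(dy),\qquad Pf(x)=\frac1{d(x)}\int w(x,y)f(y)\,p(dy),\qquad L=I-P.$$
The symmetric measure $\omega(dx,dy)=w(x,y)p(dx)p(dy)$ has marginal $\pi(dx)=d(x)p(dx)$. On $L^2(\pi)$ the operator $P$ is self-adjoint, $0\le P\le I$, and
$$\mathcal E(f):=\langle f,Lf\rangle=\tfrac12\iint (f(x)-f(y))^2\,d\omega .$$
We write $0=\lambda_1\le\lambda_2\le\dots\le1$ for the min-max values of $L$, with $\lambda_k=1$ if $k>\dim L^2(\pi)$. If $p$ has bounded support, then $P$ is compact and $\lambda_2>0$. In general, whenever $\lambda_k<\lambda_{k+1}$, the first $k$ values are eigenvalues and the rest of the spectrum lies in $[\lambda_{k+1},1]$. The eigenvalue $0$ is simple, because $w>0$.

Now let $p$ have a density that is smooth and positive on the closure of a bounded open convex set $\Omega$. As $\sigma\to0$, the values $2\lambda_k/\sigma^2$ converge to the eigenvalues $0=\mu_1<\mu_2\le\cdots$ of the *limit operator*
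$$\mathcal L=-\Delta+\nabla U\cdot\nabla\qquad\text{on }L^2(\Omega,e^{-U}dx),$$
with Neumann boundary conditions and $e^{-U}=p^2$ (see García Trillos and Slepčev, 2018). The normalizations of Coifman and Lafon (2006) give $e^{-U}=p^{2-2\alpha}$ with $0\le\alpha\le1$. In each case $U$ is convex when $p$ is log-concave.

## 3. Spurious Gaps

We call a gap at index $k$ *spurious* if $p$ is a mixture of fewer than $k$ log-concave distributions. We measure its size by the ratio $\lambda_{k+1}/\lambda_k$, which is unaffected by a rescaling of the Laplacian.

Consider the uniform distribution on the strip $[0,\ell]\times[0,1]$. The eigenvalues of the limit operator are proportional to $i^2/\ell^2+j^2$, for integers $i,j\ge0$. Goldberg et al. (2008) showed that once $\ell>2$, a folded copy of the long coordinate is cheaper than the short coordinate, and the second nonconstant eigenfunction is a harmonic of the first. For $\ell\geq 2$ we therefore have $\mu_3=4\mu_2$. This is a spurious gap of size $4$.

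On the strip, the harmonic is the square of the first nonconstant eigenfunction, up to an affine transformation. In general the square of an eigenfunction is not an eigenfunction, but its Rayleigh quotient can still be computed. The following is a case of the Stroock–Varopoulos inequality, with its remainder.

**Lemma 3.1.** *Let $T$ be a reversible Markov operator, and let $\omega_T$ be the stationary joint measure of two consecutive states. For bounded $g$,*
$$\langle g^2,(I-T)g^2\rangle=\tfrac43\langle g^3,(I-T)g\rangle-\tfrac16\iint(g(x)-g(y))^4\,d\omega_T .$$

*Proof.* Integrate the identity $(u^2-v^2)^2=\frac43(u-v)(u^3-v^3)-\frac13(u-v)^4$ against $\omega_T/2$, with $u=g(x)$ and $v=g(y)$. ∎

## 4. Analysis of the Limit Operator

In this section $\Omega$ is bounded, open and convex, $U$ is smooth on $\overline\Omega$, and $\nabla^2U\succeq\kappa I$ for some $\kappa\in\mathbb R$. The log-concave case is $\kappa=0$.

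### 4.1 Main result for the limit operator

**Theorem 4.1.** *For every $k\ge2$,*
$$3(\mu_{k+1}-2\mu_k)_+^2\le4(\mu_k-\kappa)(\mu_{k+1}-\mu_k).$$
*In particular, if $U$ is convex, then $\mu_{k+1}\le4\mu_k$.*

We use three known properties of $T_t=e^{-t\mathcal L}$, $t>0$. It maps $L^2$ into $L^\infty$ (Davies, 1989). It maps bounded functions to Lipschitz functions (Ambrosio et al., 2014). Finally, for Lipschitz $g$,
$$|\nabla T_tg|\le e^{-\kappa t}\,T_t|\nabla g|\quad\text{almost everywhere.}\tag{1}$$
This is the Bakry–Émery gradient bound. Savaré (2014) proves it in a setting that requires no smoothness of $\partial\Omega$.

*Proof.* Write $\mu=\mu_k$, and let $f$ be a corresponding eigenfunction. By the properties above, $f$ is bounded and Lipschitz. We compare the two functions
$$a=f^2,\qquad b=|\nabla f|^2/\mu .$$
Testing the equation for $f$ against $fg$, for $g\in H^1$, shows that $a$ is in the domain of $\mathcal L$ and that
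$$b=\left(I-\frac{\mathcal L}{2\mu}\right)a .\tag{2}$$
Testing it against $f^3$ gives
$$\|\nabla a\|^2=\tfrac43\langle\nabla f,\nabla f^3\rangle=\tfrac43\mu\|a\|^2.\tag{3}$$

By Eq. 1, the function $s=|\nabla f|$ satisfies $T_ts\ge e^{-(\mu-\kappa)t}s$. Lemma 3.1 then yields
$$\langle b,(I-T_t)b\rangle\le\tfrac43\big(1-e^{-(\mu-\kappa)t}\big)\|b\|^2 .$$
Divide by $t$ and let $t\to0$. We obtain $b\in H^1$ and
$$\|\nabla b\|^2\le\tfrac43(\mu-\kappa)\|b\|^2.\tag{4}$$
Since $b\neq0$, this implies $\mu\ge\kappa$. The theorem is therefore immediate if $R=\mu_{k+1}/\mu\le2$, and we assume $R>2$.

Let $\xi$ be the spectral measure of $a$ for the operator $\mathcal L/\mu$. It is carried by $[0,1]\cup[R,\infty)$. Put $c=\frac43(1-\kappa/\mu)$. Eqs. 2–4 say that $\xi$ has a finite third moment and that
$$\int(3x-4)\,d\xi=0,\qquad\int(x-c)(x-2)^2\,d\xi\le0.\tag{5}$$
With $c_R=(R-2)^2/(R-1)$, comparison of coefficients gives
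$$(x-c_R)(x-2)^2=x\Big(x-\frac R{R-1}\Big)(x-R)+c_R(3x-4).\tag{6}$$
Since $1<R/(R-1)<R$, the first term on the right is nonnegative on the support of $\xi$. Hence $\int(x-c_R)(x-2)^2d\xi\ge0$. Moreover, $\int(x-2)^2d\xi=4\|b\|^2>0$. Comparing with Eq. 5 gives $c_R\le c$, which is the stated inequality. For $\kappa=0$ it reads $(3R-4)(R-4)\le0$. ∎

### 4.2 The case of equality

The strip of Section 3 is essentially the only extremal example.

**Theorem 4.2.** *Let $U$ be convex and $k\ge2$. Then $\mu_{k+1}=4\mu_k$ if and only if $k=2$ and, after a rigid motion, the following hold:*

1. *$\Omega=(0,\ell)\times\Omega'$, and $U$ does not depend on the first coordinate.*
2. *Every positive eigenvalue of the limit operator on $\Omega'$ is at least four times the first positive Neumann eigenvalue of $(0,\ell)$.*

For the proof, see Appendix A.1.

## 5. Analysis for General Bandwidths and Mixtures

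In high dimension the bandwidth is rarely small enough for $\mathcal L$ to be a good approximation. We now work with $L$ itself.

### 5.1 One cluster

**Theorem 5.1.** *Let $p$ be log-concave with bounded support. For every dimension, every bandwidth and every $k\ge2$,*
$$\frac{\lambda_{k+1}}{\lambda_k}\le4+50\lambda_{k+1}.$$

In particular, the ratio never exceeds $54$. The constant $4$ cannot be lowered, even if $50$ is increased, as the strip shows when $\sigma\to0$. The correction term involves only the eigenvalue, so no smoothness of $p$ is needed.

The proof appears in Appendix A.3. The difficulty is that $L$ has no chain rule, so Eq. 2 fails. We replace it by a two-sided pointwise inequality and show that the resulting error is small in a negative Sobolev norm.

### 5.2 Mixtures

The components of a mixture may overlap, have very different weights, or lie in different affine subspaces. The spectrum of the mixture then need not resemble the spectra of its components. Nevertheless, spurious gaps remain bounded.

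**Theorem 5.2.** *Let $p$ be a mixture of $K$ log-concave distributions, with bounded or unbounded supports. For every dimension, every bandwidth and every $k>K$,*
$$\lambda_{k+1}\le C_K\lambda_k,\qquad C_K=3\cdot10^4\,K^4\log(eK).$$
*Consequently, a distribution with $\lambda_{k+1}>C_{k-1}\lambda_k$ for some $k\geq2$ is not a mixture of fewer than $k$ log-concave distributions.*

The condition $k>K$ is necessary. If $K$ fixed bounded components are moved far apart, then $\lambda_K\to0$ while $\lambda_{K+1}$ stays bounded below (see Eq. 18).

The proof appears in Appendix A.5, and its idea is as follows. When $k>K$, some combination of the first $k$ eigenfunctions has mean zero on every component. We choose a component that carries part of this function, and decompose it into segments on which the function still has mean zero. We then multiply the function by a wave that runs along the segments. The product has moderate energy, but it is far from the span of the first $k$ eigenfunctions. This bounds $\lambda_{k+1}$.

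## 6. Finite Samples

In this section $p$ has bounded support. Let $d_0>0$ be the minimum of $d$ on the support. For $0<\beta<1$, put
$$\varepsilon_n=\frac{2\big(1+\sqrt{2\log(2/\beta)}\big)}{d_0\sqrt n}.$$
The next lemma follows the method of Rosasco et al. (2010); see Appendix A.6.

**Lemma 6.1.** *With probability at least $1-\beta$, we have $|\hat\lambda_k-\lambda_k|\le\varepsilon_n$ for all $k\le n$.*

Combining the lemma with Section 5 gives a test that is valid at all indices simultaneously.

**Corollary 6.2.** *Let $p$ be a mixture of $K$ log-concave distributions. With probability at least $1-\beta$,*
$$\hat\lambda_{k+1}-\varepsilon_n\le C_K(\hat\lambda_k+\varepsilon_n)\qquad\text{for all }K<k<n.$$
*If $K=1$, the factor $C_K$ may be replaced by $4+50(\hat\lambda_{k+1}+\varepsilon_n)$.*

For weakly coupled clusters, the threshold for one cluster suffices to find $K$ exactly. Write $p=\sum_{j\le K}p_j$, where the weights are absorbed into the log-concave measures $p_j$. Let $d_j(x)=\int w(x,y)p_j(dy)$, and define
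$$\delta=\max_j\sup_{x\in\operatorname{supp}p_j}\Big(1-\frac{d_j(x)}{d(x)}\Big),\qquad\gamma=\min_j\lambda_2(p_j).$$
Thus $\delta$ measures the coupling between clusters, and $\gamma$ measures the connectivity within them. Fix $0<\eta\le1/60$, and select the last gap that a single cluster cannot explain:
$$\hat K=\max\Big\{k<n:\ \hat\lambda_{k+1}>\frac{1+\eta}{1-\eta}\,(4+50\hat\lambda_{k+1})\,\hat\lambda_k\Big\}.$$

**Corollary 6.3.** *If $n>K$ and $2\delta+\varepsilon_n\le\eta\gamma$, then $\hat K=K$ with probability at least $1-\beta$.*

For the proof, see Appendix A.7. The estimator requires no upper bound on $K$ and no knowledge of $\gamma$, $\delta$ or $d_0$. Note, however, that $d_0$ can be very small when the dimension is high and the bandwidth is small. The condition then requires a large sample.

## 7. Concluding Remarks

We asked how large an eigengap can be when the clusters that it suggests are absent. For one log-concave cluster the answer in the small-bandwidth limit is exactly $4$, and only long cylinders attain it. The same threshold governs the low end of the spectrum at every bandwidth. For mixtures, the size of a spurious gap is bounded in terms of the number of components alone.

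Two questions remain open. We do not know whether the term $50\lambda_{k+1}$ in Theorem 5.1 can be removed. We also do not know whether $C_K$ can be replaced by an absolute constant. Our value of $C_K$ is too large for practical use, and its role is to show that neither the dimension, the bandwidth nor the overlap can create arbitrarily large spurious gaps.

## Appendix A. Detailed Proofs

### A.1 Proof of Theorem 4.2

The conditions are sufficient by separation of variables. For necessity, take $R=4$ and $\kappa=0$ in the proof of Theorem 4.1. Eqs. 5 and 6 give $\int x(x-\frac43)(x-4)\,d\xi\le0$. Hence $\xi$ is carried by $\{0,4\}$, and by Eq. 2 the function $a+b$ is constant. The function $f$ is smooth inside $\Omega$, and after scaling,
$$f^2+|\nabla f|^2/\mu=1.\tag{7}$$
Differentiation gives $\nabla^2f\,\nabla f=-\mu f\nabla f$. Bochner's formula states that
$$-\tfrac12\mathcal L|\nabla f|^2=\|\nabla^2f\|_F^2+\nabla f'\,\nabla^2U\,\nabla f-\mu|\nabla f|^2 .$$
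By Eq. 7 the left side equals $\mu^2f^2-\mu|\nabla f|^2$, so $\|\nabla^2f\|_F^2\le\mu^2f^2$.

Let $Z=\{\nabla f=0\}$, and put $\mathbf n=\nabla f/|\nabla f|$ outside $Z$. The eigenvalue $-\mu f$ already accounts for the whole Frobenius norm of $\nabla^2 f$. Therefore $\nabla^2f=-\mu f\,\mathbf n\mathbf n'$, and $\mathbf n$ is locally constant outside $Z$.

On $Z$ we have $\Delta f=-\mu f\ne0$, so $Z$ is locally contained in a smooth hypersurface. The matrix $\mathbf n\mathbf n'=-\nabla^2f/(\mu f)$ extends continuously across $Z$, and hence it is constant on $\Omega$. Thus, after a rigid motion, $f=\cos(\sqrt\mu\,t)$, where $t$ is the first coordinate.

The weak eigenvalue equation now reads
$$\int\partial_t(g\,\partial_tf)\,1_\Omega e^{-U}dx=0\qquad\text{for all }g\in C_c^\infty(\mathbb R^D).$$
So $1_\Omega e^{-U}$ is independent of $t$ on each slab between consecutive zeros of $\sin(\sqrt\mu\,t)$. By convexity of $\Omega$ and continuity of $U$, the domain is a cylinder over some $\Omega'$ that spans $j\geq1$ whole slabs, and $U$ is independent of $t$.

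The spectrum then contains $(1+1/j)^2\mu$. It does not meet $(\mu,4\mu)$, so $j=1$. If $\mu'>0$ is an eigenvalue on $\Omega'$, then both $\mu'$ and $\mu+\mu'$ are eigenvalues on $\Omega$. Both avoid $(\mu,4\mu)$ only if $\mu'\ge4\mu$. It follows that $k=2$. ∎

### A.2 Strongly log-concave measures

A probability measure is *$\alpha$-strongly log-concave* if it is $e^{-\alpha|y|^2/2}$ times a log-concave measure. We use two known facts about such measures. Both extend from smooth densities to the general case by approximation within the affine hull of the support.

First, for conjugate exponents $r,r'\in[1,\infty]$,
$$|\operatorname{Cov}(g,h)|\le\alpha^{-1}\|\nabla g\|_r\|\nabla h\|_{r'}$$
(Carlen et al., 2013). This implies
$$|\operatorname{Cov}(y,g)|\le\frac{E|\nabla g|}\alpha,\qquad \alpha|\operatorname{Cov}(y,g)|^2\le\operatorname{Var}g\le\frac{E|\nabla g|^2}\alpha,\qquad E(g-Eg)^4\le\frac{9E|\nabla g|^4}{\alpha^2}.\tag{8}$$
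For the first bound take $h$ linear. For the upper bound on the variance take $h=g$. That bound gives $\operatorname{Cov}(y)\preceq I/\alpha$, and the lower bound follows for every square-integrable $g$ by Cauchy–Schwarz. For the last bound take $h=(g-Eg)^3$ and $r=4$, and apply Hölder's inequality.

Second, a $B$-Lipschitz function $g$ satisfies
$$\Pr(|g-Eg|>t)\le2e^{-\alpha t^2/2B^2}\tag{9}$$
(Bakry et al., 2014, Chapter 5).

### A.3 Proof of Theorem 5.1

Rescale so that $\sigma=1$. Write $\lambda=\lambda_k$ and $\Lambda=\lambda_{k+1}$. We may assume $\lambda<1/50$ and $\Lambda>4\lambda$, since otherwise the claim is trivial. Put
$$\rho=1-\lambda,\qquad m=1-\rho^2\in[\lambda,2\lambda],\qquad c=\tfrac43\lambda .$$

**Step 1: pointwise relations.** Let $Pf=\rho f$ with $f\ne0$. The formula $f=Pf/\rho$ extends $f$ smoothly to $\mathbb R^D$. Put $s=|\nabla f|$. The law $P(x,\cdot)$ is $1$-strongly log-concave, and differentiation gives $\rho\nabla f(x)=\operatorname{Cov}_{P(x,\cdot)}(y,f(y))$. By Eq. 8,
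$$\rho s\le Ps,\qquad\rho^2s^2\le P(f^2)-\rho^2f^2\le P(s^2).$$
The middle term has integral $m\|f\|^2>0$, so $s\neq0$ in $L^2(\pi)$. Define $a=f^2$ and $b=\rho^2s^2/m$. The second pair of inequalities becomes
$$(I-L/m)a=b+e,\qquad\text{where }\ 0\le e\le\rho^{-2}(m-L)b.\tag{10}$$
Lemma 3.1, applied to $s$ and to $f$, gives
$$\mathcal E(b)\le c\|b\|^2,\qquad\mathcal E(a)=c\|a\|^2-\theta,\qquad\text{where }\ \theta=\tfrac16\iint(f(x)-f(y))^4d\omega.\tag{11}$$

**Step 2: low and high frequencies.** Write $g=g_-+g_+$ according to the spectral sets $[0,\lambda]$ and $[\Lambda,1]$ of $L$. Define
$$N_\pm(g)=\big\||L-c|^{1/2}g_\pm\big\|.$$
Then Eq. 11 says that
$$N_+(b)\le N_-(b),\qquad N_+(a)^2=N_-(a)^2-\theta.$$
Scale $f$ so that $N_-(b)=1$. The two spectral sets are at distance at least $\lambda/3$ and $8\lambda/3$ from $c$, respectively. Hence
$$\lambda\|b\|^2\le3+\tfrac38=\tfrac{27}8.\tag{12}$$

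**Step 3: the error terms.** We have
$$(1+\rho)(f(y)-f(x))=(f(y)-\rho f(x))-(f(x)-\rho f(y)),$$
and $(2/(1+\rho))^4\le\rho^{-2}$. The symmetry of $\omega$, the last bound in Eq. 8, and Eq. 12 give
$$\theta\le\frac1{6\rho^2}\iint(f(y)-\rho f(x))^4d\omega\le\frac{3\|s^2\|^2}{2\rho^2}\le\frac{6\lambda^2\|b\|^2}{\rho^6}\le24\lambda .$$

Next let $H(g)^2=\mathcal E(g)+2\lambda\|g\|^2$, and note that $H(|g|)\le H(g)$. By Eq. 10 and Cauchy–Schwarz,
$$|\langle e,g\rangle|\le\rho^{-2}\langle(m-L)b,|g|\rangle\le\rho^{-2}H(b)H(g).$$
Here $H(b)^2\le\frac{10}3\lambda\|b\|^2\le\frac{45}4$ and $\rho^4>0.92$. Taking $g=(L+2\lambda)^{-1}e$, we obtain
$$\big\|(L+2\lambda)^{-1/2}e\big\|\le\tfrac72.\tag{13}$$

**Step 4: comparison.** For $x\in[0,\lambda]$ we have $|1-x/m|\le1$ and $(c-x)(x+2\lambda)\le\frac83\lambda^2$. Eqs. 10 and 13 therefore give
$$1=N_-(b)\le N_-(a)+N_-(e)\le N_-(a)+6\lambda .$$
Since $\lambda<1/48$, it follows that
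$$N_+(a)^2\ge(1-6\lambda)^2-24\lambda\ge1-36\lambda\ge(1-24\lambda)^2 .$$

On the other hand, $a_+=-m(L-m)^{-1}(b_++e_+)$. For $x\ge\Lambda>4\lambda$ we have
$$\frac m{x-m}\le\frac{2\lambda}{\Lambda-2\lambda},\qquad\frac{m^2(x-c)(x+2\lambda)}{(x-m)^2}\le4\lambda^2\cdot\frac{x-c}{x-2\lambda}\cdot\frac{x+2\lambda}{x-2\lambda}\le16\lambda^2 .$$
Using $N_+(b)\le1$ and Eq. 13, we get
$$N_+(a)\le\frac{2\lambda}{\Lambda-2\lambda}+14\lambda .$$
The two bounds on $N_+(a)$ give $(1-38\lambda)(\Lambda-2\lambda)\le2\lambda$. Hence $\Lambda\le4\lambda+38\lambda\Lambda$. ∎

### A.4 An oscillation lemma

**Lemma A.1.** *Let $\nu$ be a finite measure on $\mathbb R^D$ with a smooth positive log-concave density. Let $u$ be smooth and real, with $u,\nabla u\in L^2(\nu)$ and $\int u\,d\nu=0$. Then there is a $1$-Lipschitz function $\zeta$ such that*
$$\Big|\int e^{iM\zeta}u\bar v\,d\nu\Big|\le\frac{8\|\nabla u\|\|v\|+4\|u\|\|\nabla v\|}M$$
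*for all $M>0$ and all smooth complex $v$ with $v,\nabla v\in L^2(\nu)$.*

*Proof.* We first prove the inequality on the line, with $\zeta(t)=t$, for an arbitrary log-concave probability density $q$. Take $q$ upper semicontinuous, let $t_0$ be a mode, and put $q_0=q(t_0)$.

For $t\ge t_0$ and $r\geq0$, log-concavity gives $q_0\,q(t+r)\le q(t)q(t_0+r)$. Integrating over $r$ yields $q_0\int_t^\infty q\le q(t)$, and the analogous bound holds to the left of $t_0$. By Fubini's theorem, for every smooth $g$,
$$q_0\int|g-g(t_0)|\,q\le\int|g'|\,q.\tag{14}$$
Taking $g=(u-u(t_0))^2$ and using $\int uq=0$, we obtain
$$q_0\|u\|\le q_0\|u-u(t_0)\|\le2\|u'\|.$$

Since $q$ is unimodal, Fubini's theorem also gives $\int|g|\,|dq|\le2q_0|g(t_0)|+\int|g'|q$. By Eq. 14, $q_0|g(t_0)|\le q_0\int|g|q+\int|g'|q$. Hence the total variation of $gq$ is at most
$$4\int|g'|\,q+2q_0\int|g|\,q .$$
For $g=u\bar v$ this is at most $8\|u'\|\|v\|+4\|u\|\|v'\|$. The Fourier transform of $gq$ at frequency $M$ is bounded by the total variation divided by $M$. This proves the one-dimensional case.

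For $D\ge2$ we use the needle decomposition of Klartag (2017, Theorems 1.2 and 1.5). It applies because $\int u\,d\nu=0$ and $\int(1+|z|)|u(z)|\,d\nu<\infty$. It provides a $1$-Lipschitz $\zeta$ and a disintegration $\nu=\int\nu_\iota\,d\iota$ such that, for almost every $\iota$:

- $\int u\,d\nu_\iota=0$;
- $\nu_\iota$ is either a point mass, or has a log-concave density on an interval of a line along which $\zeta$ increases with unit speed.

Point masses contribute nothing to the integral, since $u$ vanishes on them. Apply the one-dimensional inequality to each remaining $\nu_\iota$, integrate over $\iota$, and use Cauchy–Schwarz. ∎

### A.5 Proof of Theorem 5.2

Rescale so that $\sigma=1$, and write $p=\sum_{j\le K}p_j$ with nonzero log-concave measures $p_j$.

**Step 1: an equivalent chain.** Let $\varphi(z)$ be the multiple of $e^{-|z|^2}$ for which $w(x,y)=\int\varphi(x-z)\varphi(y-z)\,dz$. Put $\psi=\varphi*p$ and
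$$J(dx,dz)=p(dx)\,\varphi(x-z)\,\psi(z)\,dz .$$
The marginals of $J$ are $\pi$ and $\nu=\psi^2dz$. Let $A:L^2(\nu)\to L^2(\pi)$ be conditional expectation given $x$. Then $P=AA^*$, so $\tilde P=A^*A$ has the same nonzero spectrum as $P$, with multiplicities.

In the rest of this proof, norms refer to $\nu$ and $\mathcal E$ is the quadratic form of $I-\tilde P$. We have
$$\mathcal E(f)=\min_g\int|f(z)-g(x)|^2dJ,$$
and the joint measure of two consecutive states of $\tilde P$ has density
$$\tilde\omega(z,z')=\psi(z)\psi(z')\int\frac{\varphi(x-z)\varphi(x-z')}{d(x)}\,p(dx).$$

A subscript $j$ denotes the same objects built from $p_j$ alone. Since $\psi=\sum_j\psi_j$ and $J_j\le J$,
$$\|f\|_j\le\|f\|\le\sum_l\|f\|_l,\qquad\mathcal E_j(f)\le\mathcal E(f).\tag{15}$$
The density of $\nu_j$ is smooth, positive and log-concave. Both conditional laws of $J_j$ are $2$-strongly log-concave.

**Step 2: smoothing on one component.** For $f\in L^2(\nu_j)$, let $g=A_jf$, so that $\tilde P_jf(z)=E_j[g\mid z]$. This function is smooth. Indeed, $g$ is square-integrable under the conditional law given some $z_0$, that law has Gaussian tails, and the other conditional laws are its exponential tilts.

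The gradient of $\tilde P_jf$ is $2\operatorname{Cov}_j(x,g\mid z)$. By Eq. 8 its squared length is at most $2\operatorname{Var}_j(g\mid z)$. Moreover,
$$\int\operatorname{Var}_j(g\mid z)\,d\nu_j\le\int|g(x)-f(z)|^2dJ_j=\mathcal E_j(f).$$
Together with $0\le\tilde P_j\le I$, this gives
$$\|\nabla\tilde P_jf\|_j^2\le2\mathcal E_j(f),\qquad\|f-\tilde P_jf\|_j^2\le\mathcal E_j(f).\tag{16}$$
For complex $f$, add the inequalities for the real and imaginary parts.

**Step 3: the cost of a wave.** We claim that for real $f$ and $1$-Lipschitz $\zeta$,
$$\mathcal E(e^{iM\zeta}f)\le\mathcal E(f)+2M^2\log(eK)\,\|f\|^2.\tag{17}$$
Put $Y=\zeta(z)-\zeta(z')$, $\tau=4\log K$ and $G=(Y^2-\tau)_+$. The increase in energy equals
$$\iint f(z)f(z')(1-\cos MY)\,d\tilde\omega\le\frac{M^2}2\Big(\tau\|f\|^2+\iint|f(z)f(z')|\,G\,d\tilde\omega\Big).$$
Let $f_j=|f|\psi/\psi_j$, so that $\|f_j\|_j=\|f\|$. Since $d\ge d_j$, the formula for $\tilde\omega$ gives
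$$\iint|f(z)f(z')|\,G\,d\tilde\omega\le\sum_j\iint f_j(z)f_j(z')\,G\,d\tilde\omega_j .$$

Under $\tilde\omega_j$, the points $z,z'$ are independent given the intermediate point $x$, and their common law is $2$-strongly log-concave. The function $Y$ is $\sqrt2$-Lipschitz and has conditional mean zero. By Eq. 9,
$$E_j[G^2\mid x]\le\int_0^\infty4t\,e^{-(\tau+t)/2}dt=\frac{16}{K^2}.$$
Cauchy–Schwarz gives $E_j[f_j(z)f_j(z')G\mid x]\le\frac4K E_j[f_j^2\mid x]$. The sum over $j$ is therefore at most $4\|f\|^2$, which proves Eq. 17.

**Step 4: the test function.** Write $\lambda=\lambda_k$ and $\Lambda=\lambda_{k+1}$. We may assume $\lambda<\Lambda$, and then $\lambda>0$ because $k\geq2$. Since $\Lambda\le1$, we may also assume $\sqrt\lambda\le1/(40K)$.

Let $V$ be the span of the first $k$ eigenfunctions of $I-\tilde P$. Since $k>K$, there is a real $f\in V$ with $\|f\|=1$ and $\int f\,d\nu_j=0$ for all $j$. By Eq. 15, some $j$ satisfies $\|f\|_j\ge1/K$. Fix this $j$ and put $u=\tilde P_jf$. By Eqs. 15 and 16,
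$$\int u\,d\nu_j=0,\qquad\|u\|_j\ge\frac{0.975}K,\qquad\|\nabla u\|_j\le\sqrt{2\lambda}.$$

Take $\zeta$ from Lemma A.1, applied to $u$ and $\nu_j$. Put $M=50K\sqrt\lambda$ and $g=e^{iM\zeta}f$. Let $h$ be the orthogonal projection of $g$ on the complex span of $V$, and put $v=\tilde P_jh$. Then $\mathcal E(h)\le\lambda$, so Eqs. 15 and 16 give
$$\|\nabla v\|_j\le\sqrt{2\lambda},\qquad\|e^{iM\zeta}u-v\|_j\le\|g-h\|+2\sqrt\lambda .$$

Suppose that $\|e^{iM\zeta}u-v\|_j\le\frac12\|u\|_j$. Then $\|v\|_j\le\frac32\|u\|_j$, and Lemma A.1 yields
$$\tfrac12\|u\|_j^2\le\Big|\int e^{iM\zeta}u\bar v\,d\nu_j\Big|\le\frac{16\sqrt{2\lambda}}M\|u\|_j .$$
This gives $\|u\|_j<0.91/K$, a contradiction. Therefore
$$\|g-h\|>\tfrac12\|u\|_j-2\sqrt\lambda>\frac{0.43}K .$$
Finally, by the spectral theorem and Eq. 17,
$$\Lambda\|g-h\|^2\le\mathcal E(g)\le\big(1+5000K^2\log(eK)\big)\lambda .$$
Since $5001/0.43^2<3\cdot10^4$, the theorem follows. ∎

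### A.6 Proof of Lemma 6.1

Let $w_x=w(x,\cdot)$, a unit vector in the reproducing kernel Hilbert space of $w$. Put $\hat d=\frac1n\sum_iw_{x_i}$ and
$$S=\int\frac{w_x\otimes w_x}{d(x)}\,p(dx),\qquad S_n=\frac1n\sum_i\frac{w_{x_i}\otimes w_{x_i}}{d(x_i)},\qquad\hat S=\frac1n\sum_i\frac{w_{x_i}\otimes w_{x_i}}{\hat d(x_i)} .$$
Apart from zeros, the eigenvalues of $S$ are $1-\lambda_k$ and those of $\hat S$ are $1-\hat\lambda_k$.

Consider a mean of $n$ i.i.d. Hilbert-space vectors of norm at most $B$. Its expected distance from its expectation is at most $B/\sqrt n$. By McDiarmid's inequality, the distance exceeds $B(1+\sqrt{2\log(2/\beta)})/\sqrt n$ with probability at most $\beta/2$.

Apply this to $\hat d$, and to $S_n$ in the Hilbert–Schmidt norm. With probability at least $1-\beta$, we have $|\hat d/d-1|\le\varepsilon_n/2$ on the support of $p$ and $\|S_n-S\|\le\varepsilon_n/2$. The first bound gives $\pm(S_n-\hat S)\preceq\frac{\varepsilon_n}2\hat S$. Since $\|\hat S\|=1$, we obtain $\|\hat S-S\|\le\varepsilon_n$, and Weyl's inequality completes the proof. ∎

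### A.7 Proof of Corollary 6.3

Since $\delta<1/2$, the supports of the $p_j$ are disjoint. Let $\lambda_k^0$, $\mathcal E^0$ and $\|\cdot\|_0$ be the eigenvalues, form and norm of the direct sum of the $K$ component Laplacians. Then
$$(1-\delta)\|f\|^2\le\|f\|_0^2\le\|f\|^2,\qquad\mathcal E^0(f)\le\mathcal E(f)\le\mathcal E^0(f)+2\delta\|f\|^2 .$$
The min-max principle gives
$$|\lambda_k-\lambda_k^0|\le2\delta.\tag{18}$$
On the event of Lemma 6.1 we thus have $|\hat\lambda_k-\lambda_k^0|\le\eta\gamma$ for all $k\le n$.

Since $\lambda_K^0=0$ and $\lambda_{K+1}^0=\gamma$, we get $\hat\lambda_K\le\eta\gamma$ and $\hat\lambda_{K+1}\ge(1-\eta)\gamma$. For $\eta\le1/60$ we have $1-\eta>54\eta(1+\eta)/(1-\eta)$. Hence the index $K$ satisfies the inequality that defines $\hat K$.

Now let $k>K$. We claim that
$$1/\lambda_k^0\le4/\lambda_{k+1}^0+50 .$$
This is trivial if the two eigenvalues are equal. Otherwise, $\lambda_k^0$ is a positive eigenvalue of some component, and the next larger eigenvalue of that component is at least $\lambda_{k+1}^0$. The claim then follows from Theorem 5.1.

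Both eigenvalues are at least $\gamma$, so their empirical versions have relative error at most $\eta$. Therefore
$$\frac1{\hat\lambda_k}\le\frac{1+\eta}{1-\eta}\Big(\frac4{\hat\lambda_{k+1}}+50\Big),$$
and no index beyond $K$ is selected. ∎
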